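# Softmax Escapes Linear Attention in the Large-Prompt Regime: a Long-Time Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

On Gaussian prompts of length $L$, softmax attention with fixed weights converges to linear attention as $L\to\infty$, and so does its gradient flow on bounded time intervals. We determine when this equivalence survives training to convergence, for in-context linear regression with a covariance that varies between tasks. An explicit sign condition separates two regimes. In the first, the two models agree uniformly in time. In the second, softmax attention rests at the linear solution for a time $L^{\gamma+o(1)}$, with an explicit exponent $\gamma$, and then escapes. Its key–query matrix grows to order at least $\sqrt{\ln L}$, and its risk falls below the optimum of linear attention by a constant. For covariates with a log-normal scale in dimension $d$, we identify the end point. It is asymptotically a global minimizer, and its risk is less than $1/(2d)$ times that of the zero predictor. On the same task, linear transformers of every depth and width have relative risk bounded below by a constant, which can be arbitrarily close to one.

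## 1. Introduction

Much of the theory of in-context learning is written for linear attention. Boursier and Boyer (2025) justified this simplification on Gaussian prompts. They showed that the gradient flow $\theta_L$ of a softmax layer follows the flow $\theta_\infty$ of infinite-prompt linear attention on bounded time intervals, and deduced

$$\lim_{t\to\infty}\mathcal R_L(\theta_L(t))\le\lim_{t\to\infty}\mathcal R_\infty(\theta_\infty(t))+o_{L\to\infty}(1).\tag{1}$$

Trained softmax attention is thus at least as good as linear attention. Their work leaves open whether it can be better, and where its weights go at fixed $L$.

We show that (1) can be strict, by almost the whole risk of the zero predictor. Linear attention depends only on the product of its value and key–query weights, so its minimizers form a curve. A finite prompt creates a weak drift along this curve. We compute the sign of the drift and follow it until the linear approximation fails.

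**Contributions.**

- **The drift along the linear minimizers.** An exact identity describes how finite prompts break the conservation law of linear attention. From it we obtain the sign of the drift for weights up to the scale $\sqrt{\ln L}$.
- **A phase transition in training.** For general covariance laws, borderline cases aside, we decide whether softmax attention stays linear forever or escapes to a strictly smaller risk. We also find the exponent of the escape time.
- **One trained softmax head beats every linear transformer.** For log-normal scales, gradient flow reaches the asymptotic global optimum. Its key–query matrix is asymptotically a constant times $\sqrt{2\ln L}\,\mathrm I_d$. For $d=50$ and log-scale variance $4$, its limiting relative risk is below $1\%$, while every polynomial predictor stays above $98\%$.

**Related works.** The linearity of infinite-prompt attention on Gaussian measures appears in Castin et al. (2025). Following Boursier and Boyer (2025), it has been used to analyze training (Goel et al., 2026; Maulen-Soto and Boyer, 2026) and to transfer lower bounds from linear to softmax attention (Barnfield et al., 2026). Zhang et al. (2024) solved the linear flow, including for random diagonal covariances. Chen et al. (2024) and He et al. (2025) study softmax training with a fixed covariance. Softmax is known to beat linear attention in single-location regression (Duranthon et al., 2025) and on Gaussian mixtures (Gabet et al., 2026). Here each prompt is i.i.d. from one centered Gaussian, the case in which the two mechanisms have the same infinite-prompt limit.

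A Gaussian attention row is a random energy model (Derrida, 1981). Its freezing scale is used by Giorlandino and Goldt (2025); see also Hayase and Karakida (2026). Bohbot et al. (2025) introduced the attention horizon. The closest technical work is Yang (2026). For prescribed weights, it obtains the exponent $\gamma$ below as the decay rate of the squared output error, together with the clipping phenomenon of Lemma 3. We claim neither as new. Training requires in addition the sign of a competition between bias and variance, which have the same order. Gradient flow also produces concentrated softmax weights in the different model of Varre et al. (2026). Broken conservation laws and slow motion along minimizers are familiar from Kunin et al. (2021) and Li et al. (2022), where the optimizer causes them.

**Outline.** Section 2 gives the setting and Section 3 studies the drift. Section 4 states the phase transition, and Section 5 treats log-normal scales. Complete proofs are in the appendix.

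## 2. In-context regression with random covariance

A task consists of a random covariance $\Sigma$ and an independent $w\sim\mathcal N(0,\mathrm I_d)$. Given the task, $x_1,\dots,x_L,x_{\rm q}$ are i.i.d. $\mathcal N(0,\Sigma)$. The tokens are $z_\ell=(x_\ell,w^\top x_\ell)$. A softmax head with $\mathbf U,\mathbf V\in\mathbb R^{(d+1)\times(d+1)}$ predicts

$$\hat y=\Big(\mathbf V\sum_{\ell=1}^L\pi_\ell z_\ell\Big)_{d+1},\qquad \pi_\ell=\frac{\exp(z_\ell^\top\mathbf U(x_{\rm q},0))}{\sum_k\exp(z_k^\top\mathbf U(x_{\rm q},0))}.$$

It is trained by gradient flow on $\mathcal R_L=\frac12\mathbb E(\hat y-w^\top x_{\rm q})^2$. Throughout, $d$ and the law of $\Sigma$ are fixed, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

For block parameters $\mathbf U=\operatorname{diag}(U,0)$ and $\mathbf V=\operatorname{diag}(0_{d\times d},v)$, write $\theta=(U,v)$ and $M=vU$. Averaging over $w$ gives

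$$\mathcal R_L(\theta)=\tfrac12\mathbb E\Big\|v\sum_\ell\pi_\ell x_\ell-x_{\rm q}\Big\|^2,\qquad \mathcal R_\infty(\theta)=q(M):=\tfrac12\mathbb E\|\Sigma Mx_{\rm q}-x_{\rm q}\|^2 .$$

**Assumption 1.** The matrix $\Sigma$ is almost surely positive definite and has moments of all orders. The minimizer $M_\star$ of the strongly convex quadratic $q$ is symmetric positive definite.

The minimizer solves $\mathbb E[\Sigma^2M_\star\Sigma]=\mathbb E[\Sigma^2]$. The last condition therefore holds for random diagonal covariances. It also holds for rotation-invariant laws, where $M_\star$ is scalar.

Let $\mathcal R_0=q(0)$ be the risk of the zero predictor, and let $\mathcal R_{\rm lin}=q(M_\star)$. No infinite-prompt layer has risk below $\mathcal R_{\rm lin}$, even with full matrices and several heads. Indeed, the part of its prediction that is odd in $w$ has the form $w^\top\Sigma Mx_{\rm q}$.

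We use the initialization of Zhang et al. (2024) and Boursier and Boyer (2025).

**Assumption 2.** The flows start from block parameters $U(0)=\alpha\Theta\Theta^\top$ and $v(0)=\alpha$, where $\|\Theta\Theta^\top\|=1$, $\alpha>0$ and $\mathcal R_\infty(\theta(0))<\mathcal R_0$.

The last inequality holds for small $\alpha$. Both assumptions are in force from now on. Define

$$v_\star=\|M_\star\|^{1/2},\qquad \kappa=\operatorname{ess\,sup}\|\Sigma^{1/2}M_\star\Sigma^{1/2}\|_{\rm op},\qquad H_\star=\kappa/v_\star .$$

**Lemma 1.** The flows $\theta_L$ and $\theta_\infty$ keep the block form, and $\theta_L\to\theta_\infty$ uniformly on bounded time intervals. As $t\to\infty$, $\theta_\infty(t)\to\theta_\star:=(M_\star/v_\star,v_\star)$. Moreover $\kappa\in[1,\infty]$, with $\kappa=1$ exactly when $\Sigma$ is deterministic and $\kappa=\infty$ exactly when $\Sigma$ is unbounded.

The number $\kappa$ measures the worst overshoot of the best linear predictor. The linear minimizer $(M_\star/v,v)$ has attention horizon $H=\kappa/v$, so $H_\star$ is the horizon at which the linear flow stops.

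## 3. Finite-prompt corrections

Let $g_1,\dots,g_L$ be independent standard Gaussians. For $\beta\ge0$, let $\pi=\operatorname{softmax}(\beta g)$ and $Y_j=\sum_\ell\pi_\ell^j$. Set

$$A(\beta)=\mathbb E Y_2,\qquad B(\beta)=\mathbb E[Y_2-6Y_3+6Y_2^2],\qquad \beta_L=\sqrt{2\ln L}.$$

Write $x_{\rm q}=rx$ with $x=\Sigma^{1/2}\omega$, where $r\sim\chi_d$, $\omega$ is uniform on the unit sphere, and $r,\omega,\Sigma$ are independent. Put $p=\Sigma Mx$ and $h=\|\Sigma^{1/2}Ux\|$. Given $(\Sigma,x_{\rm q})$, the attention scores have standard deviation $hr$. Define

$$\Delta=r^2\big(\|p\|^2-\langle x,p\rangle\big)A(hr)-\tfrac12r^2\|p\|^2B(hr)-\tfrac12v^2\operatorname{tr}(\Sigma)A(hr).$$

**Proposition 2 (Exact risk and drift).** For every $L$, $\mathcal R_L=\mathcal R_\infty-\mathbb E\Delta$, and

$$\mathcal D_L:=v\,\partial_v\mathcal R_L-\langle U,\nabla_U\mathcal R_L\rangle=\mathbb E[(r^2-d-2)\Delta].\tag{2}$$

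Along the softmax flow, the imbalance $I=\|U\|^2-v^2$ satisfies $\dot I=2\mathcal D_L$. Along the linear flow it is constant.

**Lemma 3 (Clipping).** As $L\to\infty$, uniformly in $\beta>0$,

$$1-A(\beta)=(1+o(1))\min(1,\beta_L/\beta),\qquad 1-2A(\beta)+B(\beta)=(1+o(1))\min(1,\beta_L/\beta)^2 .$$

We now describe the sign of $\mathcal D_L$ near the linear minimizer of horizon $H$. Let

$$\gamma(H)=\min\Big\{1,\tfrac12\big(\sqrt{1+4/H^2}-1\big)\Big\},\qquad\gamma(\infty)=0,$$

and define

$$\mathfrak d(H)=\kappa\big(1-\tfrac12\gamma(H)^2\big)-1\qquad\text{for }H\in(1/\sqrt2,\infty].\tag{3}$$

For $H<1/\sqrt2$ and $\kappa<\infty$, define instead

$$\mathfrak d(H)=\mathbb E\Big[(r^2-d-2)\,e^{h^2r^2}\Big(r^2\big(\tfrac12\|p\|^2-\langle x,p\rangle\big)-\tfrac12v^2\operatorname{tr}\Sigma\Big)\Big],\tag{4}$$

evaluated at $v=\kappa/H$ and $U=M_\star/v$. At $H=1/\sqrt2$, use (4) if $\kappa>2$, where its value lies in $(-\infty,\infty]$, and set $\mathfrak d=0$ otherwise.

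Below, sequences may be indexed by any infinite set of values of $L$.

**Proposition 4 (Sign of the drift).** Let $\theta_L=(U_L,v_L)$ be any parameters with $v_L>0$, $v_LU_L\to M_\star$, $v_L\to\bar v\in[0,\infty)$ and $v_L\beta_L\to\infty$. Put $H=\kappa/\bar v\in(0,\infty]$.

1. If $\mathfrak d(H)<0$ and $H\ne1/\sqrt2$, then $\mathcal D_L(\theta_L)<0$ for large $L$.
2. If $\mathfrak d(H)>0$, then $\mathcal D_L(\theta_L)\ge L^{-\gamma(H)-o(1)}$. If also $\bar v=0$, then $\mathcal D_L(\theta_L)\ge\mathbb P(r\ge2v_L\beta_L)$ for large $L$.

**Sketch of proof.** For bounded $\Sigma$ and $H>1/\sqrt2$, the expectation (2) is dominated by rare, long queries on which $h$ is maximal. There $p\approx\kappa x$ and $B\approx\gamma(H)^2A$, which gives (3). The finite prompt shrinks a prediction that was too large, at the price of added variance. Unbounded laws also require estimates above the freezing point $\beta_L$. ∎

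## 4. Training under a general covariance law

Consider the two conditions:

- **(L)** $\mathfrak d(H)<0$ for some $H\in(H_\star,\infty)\setminus\{1/\sqrt2\}$;
- **(E)** $\mathfrak d(H)>0$ for all $H\in[H_\star,\infty]$.

**Theorem 5.**

1. *Linear regime.* Under (L), $\sup_{t\ge0}\|U_L(t)\|$ stays bounded as $L\to\infty$, and
$$\sup_{t\ge0}\Big(\|M_L(t)-M_\infty(t)\|+\big|\mathcal R_L(\theta_L(t))-\mathcal R_\infty(\theta_\infty(t))\big|\Big)\longrightarrow0 .$$
2. *Escape.* Under (E), for every $\zeta<\gamma(H_\star)$,
$$\sup_{t\le L^\zeta}\|\theta_L(t)-\theta_\infty(t)\|\longrightarrow0 .$$
Moreover, there is $\delta>0$ such that for every $\zeta>\gamma(H_\star)$, all large $L$ and all $t\ge L^\zeta$,
$$\mathcal R_L(\theta_L(t))\le\mathcal R_{\rm lin}-\delta,\qquad\|U_L(t)\|\ge\delta\sqrt{\ln L},\qquad\mathbb E\sum_\ell\pi_\ell^2\ge\delta .$$

The last inequality says that, with probability bounded below, the trained head puts a constant fraction of its attention on a single token.

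**Sketch of proof.** The flow first approaches $\theta_\star$. While $\|U\|\ll\beta_L$, monotonicity of the risk keeps $M$ near $M_\star$, so only the imbalance can move. A negative drift is a barrier. A positive drift carries $\|U\|$ to the scale $\beta_L$. There the gradient has norm at least of order $1/\beta_L$ along a path of length at least of order $\beta_L$, so the risk drops by a constant. ∎

Reading off the sign of (3) gives explicit criteria.

**Corollary 6.**

1. If $\Sigma$ is deterministic, (L) holds.
2. If $1<\kappa<2$, let $\gamma_c=\sqrt{2-2/\kappa}$ and $H_c=(\gamma_c+\gamma_c^2)^{-1/2}$. Then (L) holds if $H_\star<H_c$, and (E) holds if $H_\star>H_c$.
3. If $\kappa\ge2$ and $H_\star>1/\sqrt2$, (E) holds. In particular, it holds whenever $\Sigma$ is unbounded.

When $\kappa>2$ and $H_\star\le1/\sqrt2$, the sign of (4) decides. Borderline laws, such as those with $H_\star=H_c$, are not covered.

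**Remark (Which laws escape).** Replacing $\Sigma$ by $s\Sigma$ preserves $\kappa$ and multiplies $H_\star$ by $\sqrt s$. Every non-deterministic law therefore escapes once the covariates are scaled up enough. Escape also occurs under the normalization $\|\Sigma\|_{\rm op}\le1$ used by Boursier and Boyer. Take $\Sigma=\mathrm I_d$ with small probability and $\Sigma=\mathrm I_d/(4d)$ otherwise. Then $\kappa$ is close to $4d$ and $H_\star=\sqrt\kappa\,d^{-1/4}>1$.

## 5. In-context regression with an unknown scale

Let now $\Sigma=\lambda\mathrm I_d$ with $\ln\lambda\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Then $\mathcal R_{\rm lin}=(1-e^{-\sigma^2})\mathcal R_0$. Define the clipped risk

$$\mathcal R_{\rm clip}(u,v)=\tfrac12\mathbb E\Big[\lambda\big(r-v\min(u\lambda r,1)\big)^2\Big],\qquad u>0,\ v\in\mathbb R.$$

**Theorem 7.** For every $d\ge1$ and $\sigma>0$, $\mathcal R_{\rm clip}$ has a unique minimizer $(u_\circ,v_\circ)$, and

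$$\lim_{L\to\infty}\limsup_{t\to\infty}\Big(\Big\|\frac{U_L(t)}{\sqrt{2\ln L}}-u_\circ\mathrm I_d\Big\|+\big|\sqrt{2\ln L}\,v_L(t)-v_\circ\big|\Big)=0 .$$

Moreover, with the infimum taken over all full matrices,

$$\lim_{L\to\infty}\lim_{t\to\infty}\mathcal R_L(\theta_L(t))=\lim_{L\to\infty}\ \inf_{\mathbf U,\mathbf V}\mathcal R_L=\mathcal R_{\rm clip}(u_\circ,v_\circ)<\frac{\mathcal R_0}{2d}.$$

**Sketch of proof.** Theorem 5 brings the flow to the scale $\beta_L$. In rescaled variables it then stays in a compact set, on which the risk converges in $C^1$ to a matrix version of $\mathcal R_{\rm clip}$. A log-concavity argument shows that this limit has only one critical point there. ∎

A saturated head returns a covariate that is extreme in the direction of the query. Its length is proportional to $\sqrt\lambda$, like the target, whereas the linear prediction scales as $\lambda^{3/2}$. Depth cannot repair this defect of linear attention.

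**Proposition 8.** For every $d$ and $L$, every predictor that is a polynomial in the entries of $(z_1,\dots,z_L,x_{\rm q})$ has risk at least

$$\mathcal R_0\prod_{j\ge1}\big(1-e^{-j\sigma^2}\big).$$

This covers linear-attention transformers of any depth, width and number of heads, without normalization layers or non-polynomial activations. The product exceeds $0.5$ for $\sigma=1$ and $0.98$ for $\sigma=2$. It tends to one as $\sigma\to\infty$.

## 6. Conclusion

For softmax attention on Gaussian prompts, the long-prompt and long-training limits commute under (L) and fail to commute under (E). In the second case, gradient flow finds the $\sqrt{\ln L}$ scaling of the scores by itself and uses it to outperform linear attention.

The results concern one head, population gradient flow and fixed dimension. The rescaled risk contains a variance term of order $1/\ln L$, so the limit in Theorem 7 should not be read as a prediction at moderate prompt lengths. Several heads and a dimension growing with $L$ remain open.

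# Appendix

Constants $c,C>0$ do not depend on $L$ and may change from line to line.

## A. Exact identities and the first phase

### A.1. Gaussian identities

Let $m(\beta)=\sum_\ell\pi_\ell g_\ell$ and $G(\beta)=\mathbb E\sum_\ell\pi_\ell^2g_\ell$.

**Lemma A.1.**

- (a) $\mathbb Em=\beta(1-A)$ and $\mathbb Em^2=A+\beta^2(1-2A+B)$.
- (b) $\beta B=\beta A+A'-G$, with $0\le G\le2\beta A$ and $-5A\le B\le A$.
- (c) $m$ and $Y_2$ are nondecreasing in $\beta$, and $A\ge1-\beta_L/\beta$.
- (d) The derivatives of $A$ and $B$ with respect to $\beta^2$ are bounded in absolute value by $CA$.
- (e) $LA\le8e^{\beta^2}$. Both $LA$ and $LB$ converge to $e^{\beta^2}$ locally uniformly.

*Proof.* With $\partial_\ell=\partial/\partial g_\ell$,

$$\partial_\ell\pi_\ell=\beta\pi_\ell(1-\pi_\ell),\quad\partial_\ell Y_j=j\beta\pi_\ell(\pi_\ell^{j-1}-Y_j),\quad\partial_\ell m=\pi_\ell+\beta\pi_\ell(g_\ell-m).$$

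Gaussian integration by parts gives $\mathbb Em=\beta(1-A)$ and

$$G=2\beta\,\mathbb E[Y_2-Y_3],\qquad A'=2\beta\,\mathbb E[Y_2-4Y_3+3Y_2^2],$$

$$\mathbb E[mY_2]=\beta\,\mathbb E[Y_2+2Y_3-3Y_2^2],\qquad\mathbb Em^2=A+\beta\,\mathbb Em+\beta G-2\beta\,\mathbb E[mY_2].$$

Together with $Y_2^2\le Y_3\le Y_2$, these prove (a) and (b).

For (c), $m'$ is a variance and $(\ln Y_2)'=2(m(2\beta)-m(\beta))\ge0$. Also $\mathbb Em\le\mathbb E\max_\ell g_\ell\le\beta_L$.

For (d), the derivative of $\mathbb EF(\beta g)$ in $\beta^2$ is half the expected Laplacian of $F$. By the formula for $\partial_\ell Y_j$, the Laplacians of $Y_2$, $Y_3$ and $Y_2^2$ in the scores are bounded by $CY_2$.

For (e), let $w_\ell=e^{\beta g_\ell-\beta^2/2}$. Then $Y_2\le4L^{-2}\sum w_\ell^2+\mathbf 1\{\sum w_\ell<L/2\}$, and Chebyshev's inequality gives the bound. The law of large numbers gives $LY_2\to e^{\beta^2}$ almost surely. By Jensen's inequality, $LY_2\le e^{-2\beta\bar g}L^{-1}\sum e^{2\beta g_\ell}$, where $\bar g$ is the sample mean. So $LY_2$ has bounded second moment. Hence $LA\to e^{\beta^2}$ and $L|A-B|\le6L\,\mathbb EY_2^{3/2}\to0$. Local uniformity follows from (c). ∎

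### A.2. Proof of Proposition 2

Condition on $(\Sigma,x_{\rm q})$ and suppose $\beta=hr>0$; the case $\beta=0$ follows by continuity. Put $g_\ell=\langle x_\ell,Ux_{\rm q}\rangle/\beta$ and $e=\Sigma Ux_{\rm q}/\beta$. Then $x_\ell=g_\ell e+\xi_\ell$, where the $\xi_\ell$ are i.i.d., centered and independent of $g$, with $\mathbb E\|\xi_\ell\|^2=\operatorname{tr}\Sigma-\|e\|^2$.

Since $v\beta e=rp$, Lemma A.1(a) shows that $v\sum\pi_\ell x_\ell$ has conditional mean $(1-A)rp$. Its conditional mean squared distance to $x_{\rm q}$ is

$$r^2\|x\|^2-2r^2(1-A)\langle x,p\rangle+r^2(1-2A+B)\|p\|^2+v^2A\operatorname{tr}\Sigma.\tag{5}$$

This equals $r^2\|x-p\|^2-2\Delta$, which proves the first claim.

View $\Delta$ as a function of $r$. For $s>0$,

$$\mathcal R_L(sU,v/s)=q(M)-s^{-2}\mathbb E\Delta(sr)=q(M)-\mathbb E\big[s^{-d-2}e^{r^2(1-s^{-2})/2}\Delta(r)\big].$$

Differentiating at $s=1$ gives (2). ∎

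### A.3. Proof of Lemma 1

The risks are smooth and nonnegative, so the flows are unique and global. The symmetry $w\to-w$ makes the risks invariant under conjugation of $(\mathbf U,\mathbf V)$ by $\operatorname{diag}(\mathrm I_d,-1)$. The flows therefore stay block diagonal. The two unused diagonal blocks have zero gradient.

Proposition 2, Lemma A.1(b)–(e) and dominated convergence give $\mathcal R_L\to\mathcal R_\infty$ in $C^1$ on bounded sets. Grönwall's inequality then gives convergence of the flows on bounded intervals.

Along the linear flow, $\|U\|^2=v^2=\|M\|$. Since $q(M(t))\le q(M(0))<q(0)$, we have $v^2\ge c$ and $v>0$. Thus $\frac d{dt}q(M)\le-v^2\|\nabla q(M)\|^2\le-c(q(M)-\mathcal R_{\rm lin})$, and $\theta_\infty(t)\to\theta_\star$.

Let $N=\Sigma^{1/2}M_\star\Sigma^{1/2}\succ0$. The normal equation implies $\mathbb E\operatorname{tr}(\Sigma(N-N^2))=0$. If $\kappa\le1$, this forces $N=\mathrm I_d$, that is, $\Sigma=M_\star^{-1}$ almost surely. The converse is immediate. Finally, $\|N\|_{\rm op}$ is comparable to $\|\Sigma\|_{\rm op}$. ∎

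## B. Asymptotic results of Section 3

### B.1. One attention row

Set $\Lambda(b)=1-2b^2$ on $[0,1/\sqrt3]$, $\Lambda(b)=(b^{-1}-b)^2/4$ on $[1/\sqrt3,1]$, and $\Lambda(b)=0$ for $b\ge1$.

**Lemma B.1.** Uniformly in $b\ge0$, $A(b\beta_L)=L^{-\Lambda(b)+o(1)}$. If $\beta/\beta_L\to b\in(1/\sqrt3,1]$, then $G(\beta)/(\beta A(\beta))\to(1+b^{-2})/2$.

*Proof.* Let $\beta=b_L\beta_L$ with $b_L\to b\in[0,1]$, and let $Z=\sum_{\ell\ge2}e^{\beta g_\ell}$. By Markov's inequality, $Z\le2L^{1+b_L^2}$ with probability at least $1/2$.

For a lower bound, fix $\eta\in(0,1)$. The number of $\ell\ge2$ with $g_\ell\ge(1-\eta)b\beta_L$ is binomial with mean $L^{1-(1-\eta)^2b^2+o(1)}$. By Chernoff's bound it exceeds half its mean, except with probability at most $\exp(-L^c)$. In that case $Z\ge L^{1+b^2-\eta^2b^2+o(1)}$.

Write $g_1=z\beta_L$, so that $\pi_1=L^{2b_Lz}/(L^{2b_Lz}+Z)$. The measure $L\,\mathbb E[\pi_1^2;z\in\cdot\,]$ has mass $A$ and first moment $G/\beta_L$. Its density is at most $\beta_LL^{1-z^2}$. By the two bounds on $Z$, this density equals $L^{\psi(z)+o(1)}$ locally uniformly, where

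$$\psi(z)=1-z^2-2(1+b^2-2bz)_+ .$$

The function $\psi$ is strictly concave. Its maximizer is $z_*=\min\{2b,(1+b^2)/(2b)\}$, and $\psi(z_*)=-\Lambda(b)$. Laplace's method gives $A=L^{-\Lambda(b)+o(1)}$ and $G/(\beta_LA)\to z_*$.

Since the sequence $b_L$ was arbitrary, the first estimate is uniform on $[0,1]$. Monotonicity of $A$ extends it to $b\ge1$. ∎

**Proof of Lemma 3.** Fix $b\in(0,1)$. For $\beta\le b\beta_L$, both $A$ and $B$ tend to zero uniformly. For $\beta\ge b\beta_L$, monotonicity of $m$ gives

$$(b-o(1))\beta_L\le\mathbb Em\le(\mathbb Em^2)^{1/2}\le(\mathbb E\max_\ell g_\ell^2)^{1/2}=(1+o(1))\beta_L .$$

Apply Lemma A.1(a) and let $b\uparrow1$. ∎

### B.2. Averaging over the length of the query

Let $W=r^2-d-2$. For absolutely continuous $F$ with $F,F'$ of polynomial growth, integration by parts gives

$$\mathbb E[WF(r)]=\mathbb E[rF'(r)-2F(r)].\tag{6}$$

For deterministic $h$, define

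$$\mathsf a=\mathbb E[r^2WA(hr)],\quad\mathsf b=\mathbb E[r^2WB(hr)],\quad\mathsf n=\mathbb E[WA(hr)],\quad\mathsf k=\mathbb E[(1+r^4)A(hr)].$$

The function $\mathsf k$ is nondecreasing in $h$, and $|\mathsf a|+|\mathsf b|+|\mathsf n|\le C\mathsf k$. Equation (2) becomes

$$\mathcal D_L=\mathbb E_{\Sigma,\omega}\Big[\|p\|^2\big(\mathsf a(h)-\tfrac12\mathsf b(h)\big)-\langle x,p\rangle\,\mathsf a(h)-\tfrac12v^2\operatorname{tr}(\Sigma)\,\mathsf n(h)\Big].\tag{7}$$

**Lemma B.2.** If $h\to H\in(1/\sqrt2,\infty]$ and $h=o(\beta_L)$, then

$$\ln\mathsf k\sim-\gamma(h)\ln L,\qquad\mathsf a/\mathsf k\to1,\qquad\mathsf b/\mathsf k\to\gamma(H)^2,\qquad\mathsf n/\mathsf k\to0 .$$

*Proof.* Put $\tau=\beta_L/h\to\infty$ and $\gamma=\gamma(H)$, so that $H^{-2}=\gamma(1+\gamma)$. Let $\nu_L$ be the law of $r$ tilted by $(1+r^4)A(hr)/\mathsf k$. We first prove the estimate on $\mathsf k$, and that $r/\tau\to b_H:=(1+2\gamma)^{-1/2}\in(1/\sqrt3,1]$ in $\nu_L$-probability.

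If $H<\infty$, substitute $r=b\tau$, so that $e^{-r^2/2}=L^{-b^2/h^2}$. The function $\Lambda(b)+b^2/H^2$ has the unique minimizer $b_H$, with value $\gamma$. Both claims follow from Lemma B.1 and Laplace's method.

If $H=\infty$, then $\tau^2=o(\ln L)$. For $b<1$, the region $r\le b\tau$ contributes at most $L^{-c}$ to $\mathsf k$. For every $b>0$, the region $r\ge b\tau$ contributes at most $\exp(-(b^2+o(1))\tau^2/2)$. For $b>1$ this is also a lower bound, because $A\ge1-1/b$ there. Hence $r/\tau\to1$ and $\ln\mathsf k\sim-\tau^2/2\sim-\gamma(h)\ln L$.

In both cases $r\to\infty$ under $\nu_L$, which gives the limits of $\mathsf a/\mathsf k$ and $\mathsf n/\mathsf k$.

For $\mathsf b$, use $B=A-G/\beta+A'/\beta$. The first term contributes $1+o(1)$ to $\mathsf b/\mathsf k$. The ratio $G/(\beta A)$ is bounded and tends to $1+\gamma$ in $\nu_L$-probability, by Lemma B.1. For the last term, integration by parts in $r$ gives

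$$\mathbb E\Big[r^2W\frac{A'(hr)}{hr}\Big]=h^{-2}\,\mathbb E\big[\big((r^2-d)W-2r^2\big)A(hr)\big]=(H^{-2}+o(1))\,\mathsf k .$$

Thus $\mathsf b/\mathsf k\to1-(1+\gamma)+\gamma(1+\gamma)=\gamma^2$. ∎

**Lemma B.3.** For all large $L$ and all $h\ge1$, with $\bar\tau=\min(1,\beta_L/h)$,

$$\mathsf a-\tfrac12\mathsf b\ge c\,\bar\tau^2\,\mathsf k,\qquad|\mathsf a|\le C\,\bar\tau\,\mathsf k .$$

*Proof.* By extracting subsequences, it suffices to consider sequences along which $h$ and $\tau=\beta_L/h$ converge in $[0,\infty]$. If $\tau\to\infty$, use Lemma B.2.

Otherwise, use $\mathbb E[r^2W]=0$, Lemma 3 and (6) to obtain

$$\mathsf a=-\mathbb E[Wr\min(r,\tau)]+o(\tau)=\tau\,\mathbb E[r;r>\tau]+o(\tau),$$

$$\mathsf a-\tfrac12\mathsf b=-\tfrac12\mathbb E[W\min(r,\tau)^2]+o(\tau^2)=\tau^2\,\mathbb P(r>\tau)+o(\tau^2).$$

Also $\mathsf k=\mathbb E[(1+r^4)(1-\tau/r)_+]+o(1)$ is bounded above and away from zero. ∎

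### B.3. Proof of Proposition 4

Write $v=v_L$ and $s=vh=\|\Sigma^{1/2}Mx\|$. Then $s\to s_\star:=\|N\omega\|$, where $N=\Sigma^{1/2}M_\star\Sigma^{1/2}$, and $\operatorname{ess\,sup}s_\star=\kappa$.

When $\kappa<\infty$, the convergence is uniform, and $0\preceq N\preceq\kappa\mathrm I_d$ gives $\|N\omega-\kappa\omega\|^2\le\kappa^2-s_\star^2$. Hence, uniformly,

$$\|p-\kappa x\|\le C(\kappa^2-s_\star^2)^{1/2}+o(1),\qquad\|x\|\ge cs_\star.\tag{8}$$

Lemma B.2 also implies

$$\mathsf k(\kappa_1/v)=o\big(\mathsf k(\kappa_2/v)\big)\quad\text{whenever }\bar v/\sqrt2<\kappa_1<\kappa_2.\tag{9}$$

Indeed, both logarithms tend to $-\infty$, and their ratio has a limit greater than one.

**Case 1: $\kappa<\infty$ and $H>1/\sqrt2$.** Let $Z_L=\mathbb E\,\mathsf k(s/v)$, and let $\mathbb Q_L$ be the law of $(\Sigma,\omega)$ tilted by $\mathsf k(s/v)/Z_L$. For $\kappa_2<\kappa$, $\mathbb P(s\ge\kappa_2)$ is bounded below. By (9), $\mathsf k(\kappa_1/v)=o(Z_L)$ for every $\kappa_1<\kappa$. Therefore $s\to\kappa$ in $\mathbb Q_L$-probability.

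The integrand of (7) divided by $\mathsf k$ is bounded. By (8) and Lemma B.2,

$$\mathcal D_L/Z_L=\kappa\,\mathfrak d(H)\,\mathbb E_{\mathbb Q_L}\|x\|^2+o(1),\qquad\mathbb E_{\mathbb Q_L}\|x\|^2\ge c .$$

This proves claim 1 in this case. If $\mathfrak d(H)>0$, it gives

$$\mathcal D_L/\mathsf k(\kappa_1/v)\to+\infty\qquad\text{for every }\kappa_1\in(0,\kappa).\tag{10}$$

**Case 2: $\kappa=\infty$.** Here $H=\infty$ and $\mathfrak d(H)>0$. We prove (10) again. Since $M\to M_\star\succ0$,

$$c\|x\|^2\le\langle x,Mx\rangle\le s,\qquad s^2=\langle Mx,p\rangle\le C\|x\|\|p\|.$$

It follows that $\|p\|\ge cs\|x\|$, $\|p\|^2\ge cs^3$ and $\mathbb E_\omega s\ge c\operatorname{tr}\Sigma$.

Fix a large $K$, and take $L$ so large that $v\le K\le v\beta_L$. We bound the terms of (7), with $c,C$ independent of $K$.

- On $\{s\ge K\}$ we have $h\ge1$ and $\bar\tau s\ge K$. Thus $\bar\tau\|p\|\ge cK\|x\|$ and $\bar\tau^2\|p\|^2\ge cK^2s$. By Lemma B.3, the first two terms sum to at least $cK^2s\,\mathsf k(s/v)$.
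- On $\{s<K\}$, these terms are bounded in absolute value by $C_K\|\Sigma\|\,\mathsf k(K/v)$.
- Since $\mathsf k$ is nondecreasing, $\mathbb E_\omega[s]\,\mathbb E_\omega[\mathsf k(s/v)]\le\mathbb E_\omega[s\,\mathsf k(s/v)]$. The third term therefore contributes at least $-C\,\mathbb E[s\,\mathsf k(s/v)]$.

For $K$ large, we obtain

$$\mathcal D_L\ge\mathbb P(s\ge2K)\,\mathsf k(2K/v)-C_K\,\mathsf k(K/v).$$

The probability is bounded below because $s_\star$ is unbounded. Now (9) gives (10).

In Cases 1 and 2, claim 2 follows from (10). For the first bound, use Lemma B.2 and let $\kappa_1\uparrow\kappa$. If $\bar v=0$, then $\mathfrak d(H)=\kappa-1>0$, so we may take $\kappa_1=1$. Lemma A.1(c) gives $\mathsf k(1/v)\ge\frac12\mathbb P(r\ge2v\beta_L)$.

**Case 3: $H\le1/\sqrt2$.** Here $\kappa<\infty$. By Lemma A.1(e), $LW\Delta$ converges pointwise to the integrand of (4), and $|LW\Delta|\le C(1+r^4)e^{h^2r^2}$. If $H<1/\sqrt2$, dominated convergence gives $L\mathcal D_L\to\mathfrak d(H)$.

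Suppose $H=1/\sqrt2$ and $\kappa>2$. By (8) and $B\le A$, there are $\eta,r_0>0$ such that $W\Delta\ge0$ on $\{s_\star\ge\kappa-\eta,\ r\ge r_0\}$ for large $L$. Apply Fatou's lemma on this set and dominated convergence on its complement. This shows that (4) is well defined and that $\liminf L\mathcal D_L\ge\mathfrak d(H)$. Since $\gamma(H)=1$, the claims follow. ∎

## C. Proof of Theorem 5

**Lemma C.1.** If $\|U_L\|=o(\beta_L)$ and $\limsup\mathcal R_L(U_L,v_L)\le\mathcal R_{\rm lin}$, then $v_LU_L\to M_\star$ and $\mathcal R_L(U_L,v_L)\to\mathcal R_{\rm lin}$.

*Proof.* Jensen's inequality over the prompt and the triangle inequality give

$$\sqrt{2\mathcal R_L}\ge\big(\mathbb E\,r^2\|x-(1-A(hr))p\|^2\big)^{1/2}\ge\sqrt{2q(M)}-\eta_L\|M\|,$$

where $\eta_L^2=\mathbb E[r^2\|\Sigma\|^3A(\|U_L\|\|\Sigma\|r)^2]\to0$ by dominated convergence. Since $\sqrt{q(M)}\ge c\|M\|-C$, the matrices $M$ are bounded. Hence $q(M)\le\mathcal R_L+o(1)$, and strong convexity concludes. ∎

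By Lemma 1 and a diagonal argument, there are times $T_L\to\infty$ with $T_L\le\ln L$ and $\sup_{t\le T_L}\|\theta_L(t)-\theta_\infty(t)\|\to0$. Thus $I(T_L)\to0$, and $\mathcal R_L\le\mathcal R_{\rm lin}+o(1)$ from time $T_L$ onward.

For large $L$, the risk is always below $\mathcal R_0=\mathcal R_L(U,0)$, so $v>0$ at all times. We will use that

$$I=\|M\|^2/v^2-v^2$$

is strictly decreasing in $v$ at fixed $M$, and vanishes at $(M_\star,v_\star)$.

**The linear regime.** Take $H$ as in (L). Let $\bar v=\kappa/H<v_\star$ and $\bar I=\|M_\star\|^2/\bar v^2-\bar v^2>0$. Stop the flow at the first time after $T_L$ at which $I=\bar I$ or $\|U\|=2\|M_\star\|/\bar v$.

Between $T_L$ and that time, Lemma C.1 gives $M\to M_\star$ and $\mathcal R_L\to\mathcal R_{\rm lin}$ uniformly. Hence $v\ge\bar v-o(1)$, and the second stopping condition cannot occur for large $L$. If the first occurred for infinitely many $L$, we would have $v\to\bar v$ and $\mathcal D_L\ge0$ at the stopping times. This contradicts Proposition 4(1). So the flow is never stopped, and part 1 follows.

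**The plateau.** Let $0<\zeta<\gamma(H_\star)$, so that $\kappa<\infty$; the case $\zeta\le0$ is Lemma 1. Choose $H'>\max(H_\star,1/\sqrt2)$ with $\gamma(H')>\zeta$. On a small closed ball around $\theta_\star$, $h\le H'$ almost surely. There $|\mathcal D_L|\le C\mathsf k(H')=o(L^{-\zeta})$.

From $T_L$ until the earlier of $L^\zeta$ and the exit time from the ball, $I\to0$ and $M\to M_\star$ uniformly. So $\theta_L\to\theta_\star$ uniformly, and no exit occurs. This proves the first claim of part 2.

**Reaching the freezing scale.** Assume (E). We claim that there is $\varepsilon>0$ such that, for large $L$, on the set

$$\Omega_L=\{v>0,\ \|U\|\le\varepsilon\beta_L,\ \mathcal R_L\le\mathcal R_{\rm lin}+\varepsilon,\ I\ge-\varepsilon\},$$

we have

$$\|M-M_\star\|\le\tfrac12\|M_\star\|,\qquad\mathcal D_L>0,\qquad\mathcal D_L\ge\mathbb P(r\ge2v\beta_L)\ \text{ if }v\le\varepsilon.\tag{11}$$

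Otherwise, take counterexamples with $\varepsilon\to0$ and $L\to\infty$. Lemma C.1 gives $M\to M_\star$, and then $v\beta_L\ge\|M\|/\varepsilon\to\infty$. Along a subsequence, $v\to\bar v\le v_\star$. Condition (E) and Proposition 4(2) give a contradiction.

The flow is in $\Omega_L$ at time $T_L$. The risk decreases, and $I$ increases in $\Omega_L$. So the flow stays there until the first time $S_L\ge T_L$ at which $\|U\|=\varepsilon\beta_L$.

On $[T_L,S_L)$, we have $\mathcal D_L\ge L^{-\gamma(H_\star)-o(1)}$ uniformly. To see this, take any sequence of such times and extract a subsequence with $v\to\bar v<\infty$.

- If $\bar v=0$, (11) gives $\mathcal D_L\ge L^{-o(1)}$.
- If $\bar v>0$, then $U$ is bounded, so $M\to M_\star$. Since $I\ge I(T_L)=o(1)$, we have $\bar v\le v_\star$, and Proposition 4(2) applies.

As $I\le\varepsilon^2\beta_L^2$ on $\Omega_L$, it follows that $S_L\le L^{\gamma(H_\star)+o(1)}$.

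**The gain in risk.** Let $S_L'$ be the last time before $S_L$ with $\|U\|=\varepsilon\beta_L/2$. On $[S_L',S_L]$, (11) gives $v\beta_L\le3\|M_\star\|/\varepsilon$. Hence

$$\mathcal D_L\ge c_0:=\mathbb P(r\ge6\|M_\star\|/\varepsilon)>0 .$$

By Cauchy–Schwarz, $\mathcal D_L\le\|\theta\|\|\nabla\mathcal R_L\|\le2\varepsilon\beta_L\|\nabla\mathcal R_L\|$. On this interval the risk therefore decreases by

$$\int_{S_L'}^{S_L}\|\nabla\mathcal R_L\|\,\|\dot\theta_L\|\,dt\ge\frac{c_0}{2\varepsilon\beta_L}\cdot\frac{\varepsilon\beta_L}2=\frac{c_0}4 .$$

So $\mathcal R_L\le\mathcal R_{\rm lin}-c_0/5$ for large $L$ and all $t\ge S_L$. Lemma C.1 then forces $\inf_{t\ge S_L}\|U_L(t)\|\ge c\beta_L$.

Finally, $\mathbb E\sum\pi_\ell^2\ge\mathbb E(1-\beta_L/(hr))_+$. The right side is a continuous function of $U/\beta_L$, positive away from zero and nondecreasing along rays. It is thus bounded below on $\{\|U\|\ge c\beta_L\}$. ∎

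## D. Proofs of Section 5

### D.1. The scalar landscape

Let $\tilde{\mathbb E}$ denote expectation tilted by $\lambda/\mathbb E\lambda$. Under it, $\ln\lambda\sim\mathcal N(\sigma^2,\sigma^2)$ is independent of $r$. For $u>0$, put

$$P_-=\tilde{\mathbb E}[u\lambda r^2;u\lambda r<1],\qquad P_+=\tilde{\mathbb E}[r;u\lambda r>1],$$

$$Q_-=\tilde{\mathbb E}[(u\lambda r)^2;u\lambda r<1],\qquad Q_+=\tilde{\mathbb P}(u\lambda r>1).$$

Let $P=P_-+P_+$, $Q=Q_-+Q_+$ and $\rho_\pm=P_\pm/Q_\pm$. Then

$$\mathcal R_{\rm clip}=\tfrac12\mathbb E[\lambda]\,(d-2vP+v^2Q),\qquad uP'=P_-,\qquad uQ'=2Q_- .$$

**Lemma D.1.** The functions $\rho_-$ and $\rho_-/\rho_+$ are strictly decreasing in $u$, and $c\le u\rho_-(u)\le C$.

The use of log-concavity below parallels uniqueness proofs for scalar quantizers (Fleischer, 1964). The bound on the third moment is in the spirit of Ellis et al. (1976).

*Proof.* The continuous positive function $u\rho_-(u)$ tends to $\tilde{\mathbb E}\lambda/\tilde{\mathbb E}\lambda^2$ at zero and to $\tilde{\mathbb E}\lambda^{-d-1}/\tilde{\mathbb E}\lambda^{-d}$ at infinity. This gives the last claim.

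Let $\varphi$ be the density of $S=\ln\lambda+\ln r$ under $\tilde{\mathbb P}$. It is log-concave, as a convolution of log-concave densities. Let $f(y)=\tilde{\mathbb E}[r\mid S=y]$ and $\vartheta=(\ln f)'$.

*Step 1: $\vartheta$ is nonincreasing, with values in $(0,1]$.* Given $S=y$, the density of $\ln r$ at $a$ is proportional to $e^{\xi a-F(a)}$, where

$$\xi=d-1+y/\sigma^2,\qquad F(a)=e^{2a}/2+a^2/(2\sigma^2).$$

With $\Psi(\xi)=\ln\int e^{\xi a-F(a)}da$, we have $\ln f=\Psi(\xi+1)-\Psi(\xi)$. The Brascamp–Lieb inequality bounds the variance $\Psi''$ by $1/\inf F''$, so $0<\Psi''\le\sigma^2$. Hence $\vartheta\in(0,1]$.

It remains to show $\Psi'''\le0$. Let $\bar a$ be the mean, and let $D(z)$ be the density at $\bar a+z$ minus the density at $\bar a-z$. For $z\ge0$, $D(z)$ has the sign of $2\xi z-F(\bar a+z)+F(\bar a-z)$. This function vanishes at zero, is concave because $F''$ increases, and tends to $-\infty$. So $D\ge0$ on some $[0,z_0]$ and $D\le0$ afterwards. Since $\int_0^\infty zD=0$,

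$$\Psi'''=\int_0^\infty z(z^2-z_0^2)D(z)\,dz\le0 .$$

*Step 2: an integral inequality.* Let $\Gamma>0$ be log-concave and integrable on $[0,\infty)$. Let $J>0$ satisfy $0\le J'\le\eta J$ and $\int J\Gamma<\infty$. The ratio $\int_z^\infty\Gamma/\Gamma(z)$ is nonincreasing. Therefore

$$\int(J-J(0))\Gamma=\int_0^\infty J'(z)\Big(\int_z^\infty\Gamma\Big)dz\le\eta\,\frac{\int\Gamma}{\Gamma(0)}\int J\Gamma .$$

The inequality is strict if $\eta>0$ and $\Gamma$ is not an exponential function.

*Step 3.* Let $y=-\ln u$. Apply Step 2 with $(\Gamma,J,\eta)$ equal to

$$\big(\varphi(y+z),\ f(y+z),\ \vartheta(y)\big)\quad\text{and}\quad\big(e^{-2z}\varphi(y-z),\ e^zf(y-z),\ 1-\vartheta(y)\big).$$

The pair $(\int\Gamma,\int J\Gamma)$ is $(Q_+,P_+)$ in the first case and $(Q_-,P_-)$ in the second. The first $\Gamma$ is not exponential, since $e^S$ has all moments. Differentiating $P_\pm$ and $Q_\pm$, we obtain

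$$\partial_y\ln\rho_+=\Big(1-\frac f{\rho_+}\Big)\frac\varphi{Q_+}<\vartheta,\qquad\partial_y\ln\rho_-=1-\Big(1-\frac f{\rho_-}\Big)\frac\varphi{Q_-}\ge\vartheta>0 .$$

Both monotonicity claims follow. ∎

### D.2. Proof of Theorem 7

By rotation invariance, assume $U(0)$ is diagonal. Invariance under coordinate sign changes keeps $U$ diagonal. Write $U=\beta_L\operatorname{diag}(u_1,\dots,u_d)$ and $v=\tilde v/\beta_L$. For $U\ne0$, set

$$u=u(\omega)=\Big(\sum_i\omega_i^2u_i^2\Big)^{1/2},\qquad c_\omega=\frac1u\sum_i\omega_i^2u_i\le1 .$$

**Convergence of the rescaled risk.** By (5),

$$\mathcal R_L=\tfrac12\mathbb E[\lambda]\,\mathbb E_\omega\big[d-2\tilde vc_\omega P_L(u)+\tilde v^2Q_L(u)\big],\tag{12}$$

where, with $A$ and $B$ evaluated at $\beta_Lu\lambda r$,

$$P_L=u\,\tilde{\mathbb E}[\lambda r^2(1-A)],\qquad Q_L=u^2\,\tilde{\mathbb E}[\lambda^2r^2(1-2A+B)]+d\beta_L^{-2}\,\tilde{\mathbb E}A .$$

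Lemma 3 gives $P_L\to P$, $P_L/u\to P/u$ and $Q_L\to Q$ uniformly on $(0,\infty)$. By (6),

$$P_L'=\tilde{\mathbb E}[(r^2-d-1)\lambda r^2(1-A)],$$

and the first term of $Q_L$ has derivative $u\,\tilde{\mathbb E}[(r^2-d)\lambda^2r^2(1-2A+B)]$. The derivative of the second term is bounded by $C/(u\beta_L^2)$ by (6), and by $Cu$ by Lemma A.1(d). It is thus at most $C/\beta_L$. So $P_L'\to P'$ and $Q_L'\to Q'$ uniformly on bounded sets.

Differentiating (12) gives

$$\partial_{u_i}\mathcal R_L=\tilde v\,\mathbb E[\lambda]\,\mathbb E_\omega\Big[\frac{\omega_i^2u_i}u\Big(c_\omega\Big(\frac{P_L}u-P_L'\Big)+\frac{\tilde v}2Q_L'\Big)-\omega_i^2\frac{P_L}u\Big].\tag{13}$$

Since $|\omega_i^2u_i/u|\le1$, the rescaled risks converge in $C^1$ on bounded sets. Their limit $\bar{\mathcal R}$ equals $\mathcal R_{\rm clip}$ on scalar matrices and satisfies

$$\partial_{u_i}\bar{\mathcal R}=\tilde v\,\mathbb E[\lambda]\,\mathbb E_\omega[\omega_i^2u^{-2}X_i],\qquad X_i=u_i(c_\omega P_++\tilde vQ_-)-uP .$$

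**Confinement.** We know that $\tilde v>0$, and $U\neq0$ because $\mathcal R_L<\mathcal R_0$. At $u_i=0$, (13) is negative, so all $u_i$ stay nonnegative.

Condition (E) holds since $\kappa=\infty$. Let $\varepsilon$ and $S_L$ be as in Appendix C. For $t\ge S_L$, we have $\sum u_i^2\ge c$ and $\mathcal R_L\le\mathcal R_{\rm lin}<\mathcal R_0$. Since $0\le P_L\le\sqrt d$ and $\mathbb E_\omega Q_L\ge c$, (12) confines $\tilde v$ to a fixed interval $[v_1,v_2]\subset(0,\infty)$.

If $u_i=\max_ju_j$, then $u_ic_\omega\ge u$, so $X_i\ge Q_-\,(\tilde vu_i-u\rho_-(u))$. Choose $K>\varepsilon$ with $v_1K>\sup_u u\rho_-(u)$. Then $\partial_{u_i}\bar{\mathcal R}>0$ on the face $u_i=K$ of $[0,K]^d\times[v_1,v_2]$. The same holds for $\mathcal R_L$ when $L$ is large.

After $S_L$, the flow thus stays in a fixed compact subset of $\{u_i\ge0,\ U\ne0,\ \tilde v>0\}$. Its accumulation points as $t\to\infty$ are critical for $\mathcal R_L$. As $L\to\infty$, these accumulate only at critical points of $\bar{\mathcal R}$ in the same set. In particular, such a critical point exists.

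**Uniqueness of the critical point.** At such a point all $u_i>0$, since $u_i=0$ gives $X_i<0$. By Lemma D.1, there is a unique $\hat u$ with $\rho_-(\hat u)=\tilde v$. Let $j_\omega=u\sum_i\omega_i^2/u_i$. Jensen's inequality gives $j_\omega\ge1\ge c_\omega$. Hence

$$\begin{aligned}\sum_i\omega_i^2\Big(u_i-\frac{\hat u^2}{u_i}\Big)X_i&=\hat u^2(j_\omega-c_\omega)P_++(u^2-\hat u^2)\tilde vQ_--(u^2c_\omega-\hat u^2j_\omega)P_-\\&\ge(u^2-\hat u^2)\,Q_-\,\big(\rho_-(\hat u)-\rho_-(u)\big).\end{aligned}$$

The last expression is positive unless $u=\hat u$. By criticality, the left side divided by $u^2$ has mean zero. So $u(\omega)=\hat u$ almost surely, and every $u_i$ equals $\hat u$.

Criticality in $\tilde v$ now gives $\tilde v=P/Q$, hence $\rho_-(\hat u)=\rho_+(\hat u)$. By Lemma D.1 this equation has only one solution. Call it $u_\circ$, and put $v_\circ=\rho_-(u_\circ)$. This proves the convergence of the parameters and of the trained risk.

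**Value of the limit.** We have $\min_v\mathcal R_{\rm clip}=\frac12\mathbb E[\lambda](d-P^2/Q)$. The derivative of $P^2/Q$ has the sign of $\rho_--\rho_+$, which is positive before $u_\circ$ and negative after. So $(u_\circ,v_\circ)$ is the unique minimizer. Comparing with $u\to\infty$ gives

$$\mathcal R_{\rm clip}(u_\circ,v_\circ)<\mathcal R_0\big(1-(\mathbb Er)^2/d\big).$$

The sequence $a_d=(\mathbb Er)^2/(d-\frac12)$ tends to one and satisfies $a_{d+2}/a_d=1-1/(2d^3+3d^2)<1$. Hence $a_d>1$, and the right side is less than $\mathcal R_0/(2d)$.

**Optimality among all matrices.** Take any $(\mathbf U,\mathbf V)$ and condition on $(w,\omega)$. The scores have the form $a\lambda rg_\ell$, and the values have the form $\sqrt\lambda(bg_\ell+\xi_\ell)$. Here $a\ge0$ and $b$ do not depend on $(\lambda,r)$, and the $\xi_\ell$ are centered and independent of $g$.

By Lemma 3, the prediction averaged over the prompt is $\hat F=(1+o(1))F$, where $F=\sqrt\lambda\,b\min(a\lambda r,\beta_L)$. The $o(1)$ is uniform in all variables. The target is $y=\langle w,\omega\rangle\sqrt\lambda\,r$. In $L^2(\lambda,r)$,

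$$|\langle w,\omega\rangle|\sqrt{2\mathcal R_{\rm clip}(u_\circ,v_\circ)}\le\|y-F\|\le(1+o(1))\|y-\hat F\|+o(1)\|y\|.$$

Now use $\|y\|^2=2\langle w,\omega\rangle^2\mathcal R_0$, $\mathbb E\langle w,\omega\rangle^2=1$ and Jensen's inequality. This yields $\inf\mathcal R_L\ge\mathcal R_{\rm clip}(u_\circ,v_\circ)-o(1)$, which the flow attains. ∎

### D.3. Proof of Proposition 8

Write $x_\ell=\sqrt\lambda\,\xi_\ell$ and $x_{\rm q}=\sqrt\lambda\,\xi_{\rm q}$. The target is $\sqrt\lambda\,T$, where $T=w^\top\xi_{\rm q}$ and $\mathbb ET^2=d$.

For a polynomial predictor $\hat y$, $\mathbb E[\hat yT\mid\lambda]$ is a polynomial in $\sqrt\lambda$. Its even coefficients vanish, by flipping the signs of all the $\xi$'s. Its linear coefficient vanishes because $T$ is uncorrelated with every input entry. Hence $\mathbb E[(\sqrt\lambda\,T-\hat y)T\mid\lambda]=d\sqrt\lambda\,\Pi(\lambda)$ for a polynomial $\Pi$ with $\Pi(0)=1$. By Cauchy–Schwarz, the risk is at least

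$$\tfrac d2\,\mathbb E[\lambda\,\Pi(\lambda)^2]=\mathcal R_0\,\tilde{\mathbb E}\,\Pi(\lambda)^2 .$$

The remaining computation is classical, and reflects the indeterminacy of the log-normal moment problem (Stieltjes, 1894). Rescaling the argument of $\Pi$, we may assume that the moments are $\mu_j=e^{\sigma^2j^2/2}$. Then $\mu_{j+k}=\mu_j\mu_k(e^{\sigma^2j})^k$. The minimum over degree $n$ is a ratio of Gram determinants, which are both of Vandermonde type:

$$\frac{\det(\mu_{j+k})_{0\le j,k\le n}}{\det(\mu_{j+k})_{1\le j,k\le n}}=\prod_{j=1}^n\frac{e^{\sigma^2j}-1}{e^{\sigma^2j}}\ge\prod_{j\ge1}\big(1-e^{-j\sigma^2}\big).\qquad∎$$
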